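# On the Coupling of Adaptive Sequential Monte Carlo Methods, Uniformly in the Time Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Del Moral, Doucet and Jasra proved that a sequential Monte Carlo algorithm with adaptive resampling coincides with a deterministically scheduled one, except with probability $c_1e^{-N\varepsilon^2/c_2}$. Here $\varepsilon$ is the gap between the thresholds and the limiting criteria. For the usual discretizations of continuous-time models, with step $\Delta$, the gap is $O(\Delta)$ and the estimate requires $N\gg\Delta^{-2}$. We extend their theorem to the case where the two algorithms resample at different times. The extension assumes multinomial selection and stable dynamics, and it replaces two-sided bounds on the potentials by moment conditions.

We apply it on a bounded time interval to the effective sample size criterion, with randomized thresholds. For jump models with bounded rates and potentials, only $O(\sqrt N)$ particles differ and the estimates differ by $O(N^{-3/4})$, uniformly in $\Delta$ and with exponential tail bounds given the thresholds. An example shows that these bounds are optimal among couplings that do not depend on the test function. For Euler schemes with bounded Lipschitz coefficients and unbounded Girsanov weights, we obtain the upper bound $O(N^{-5/8})$.

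**Key-words:** sequential Monte Carlo, adaptive resampling, effective sample size, Feynman-Kac formulae, coupling, time discretization.

## 1 Introduction

Sequential Monte Carlo methods approximate Feynman-Kac measures by $N$ weighted particles. In practice the particles are resampled when an empirical criterion crosses a threshold, so the resampling times are random. Del Moral, Doucet and Jasra [7, Theorem 2.3] compared this adaptive algorithm with a reference algorithm, which resamples when the limiting criterion crosses the same threshold. For potentials bounded above and below, they showed that the two algorithms coincide during $m$ resampling steps with probability at least

$$1-c_1(m)\exp(-N\varepsilon^2/c_2(m)).\tag{1.1}$$

The gap $\varepsilon$ is the smallest distance between a threshold and a value of the limiting criterion. It is almost surely positive when the thresholds are randomized.

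Adaptive resampling is most useful when each time step changes the weights only slightly, as in a continuous-time model discretized with a small step $\Delta$. The limiting criterion then moves by $O(\Delta)$ per step, so $\varepsilon=O(\Delta)$ as soon as a threshold is crossed. Thus (1.1) says nothing unless $N\gg\Delta^{-2}$. No better proof can remove this restriction: in the example of Theorem 2.4, the two schedules differ with probability tending to one when $N\to\infty$ and $N\Delta^2\to0$.

We construct a coupling that survives a disagreement of the schedules. Theorem 2.1 places the resampling times in deterministic windows, and bounds the distance between the algorithms by the amount the model moves within a window. It gives (1.1) when the windows are single points. For the discretized models of Theorem 2.2, its constants do not depend on $\Delta$, and no relation between $N$ and $\Delta$ is needed. For jump models the resulting inequality is optimal, both in $N$ and in the confidence level.

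Several other works treat adaptive resampling. Douc and Moulines [8] and Chan and Lai [3] prove central limit theorems for a fixed discrete-time model. Whiteley, Lee and Heine [13] obtain $\mathbb L_p$ error bounds without a gap, uniformly in time under mixing. Crisan and Obanubi [6] prove convergence and a central limit theorem for continuous-time filters with random resampling times. These results concern the error of one algorithm. We study the difference between two algorithms, which is of smaller order.

For finely discretized models, Beskos, Crisan and Jasra [2] use the construction of [7] in high dimension, for a modified adaptive rule. Syed et al. [12] analyze dense annealing schedules after replacing the adaptive times by their large-$N$ limits. Chopin et al. [5] let $\Delta\to0$ with $N$ fixed, and exclude adaptive resampling. To our knowledge, no earlier work gives a coupling rate that is uniform in the time step, or a lower bound over all couplings.

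The reference algorithm and the randomization of thresholds come from [7]. The maximal coupling of ancestor indices comes from [4, 10]. Our error decomposition is the usual one for unnormalized measures, used for adaptive rules in [13]. The exponent $3/4$ has the same origin as in Bahadur's representation of sample quantiles [1]: an empirical process is evaluated at a time shifted by $N^{-1/2}$.

### 1.1 Structure of the article

Section 2 defines the algorithms and states the results. Section 3 describes the coupling. Section 4 contains the concentration analysis of the empirical criteria, and Section 5 completes the proof of the main theorem. Section 6 treats discretized models and randomized thresholds. The lower bounds are proved in Section 7, and consequences for fluctuations are given in Section 8. Two technical lemmas are proved in the appendix.

## 2 The main results

### 2.1 Distribution models

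Let $(X_k)_{0\le k\le T}$ be a Markov chain on measurable spaces $E_k$, with transitions $M_k$. We write $\mathbb P_{p,x}$ and $\mathbb E_{p,x}$ for the chain started from $x$ at time $p$. Path measures are included by letting $X_k$ be the history of another chain.

The potentials $G_k\ge0$ satisfy $Z_k:=\mathbb E\prod_{0<j\le k}G_j(X_j)\in(0,\infty)$. Set

$$w_{p,k}=\frac{Z_p}{Z_k}\prod_{p<j\le k}G_j(X_j),\qquad \eta_k(f)=\mathbb E[w_{0,k}f(X_k)].$$

The normalization of the weights serves only in the analysis. The constants $C$ and $c$ may change from line to line.

### 2.2 Adaptive and reference algorithms

A criterion is given by statistics $\psi_{p,s}(X_p,\dots,X_s)$, $p\le s$, with values in a separable Hilbert space, and by real measurable functions $H_{n,p,s}$. Its limiting value is

$$c_n(p,s)=H_{n,p,s}(\theta_{p,s}),\qquad\theta_{p,s}=\mathbb E[w_{0,p}\psi_{p,s}].$$

The effective sample size (ESS) criterion corresponds to $\psi_{p,s}=(w_{p,s},w_{p,s}^2)$ and $H(y_1,y_2)=y_2/y_1^2-1$.

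Fix thresholds $(a_n)$. Generation $0$ of the *adaptive algorithm* consists of $N$ independent copies of the chain, started at $\tau_0=0$. Given the paths $Y_n^1,\dots,Y_n^N$ of generation $n$, started at time $\tau_n$, put

$$\tau_{n+1}=\min\Big\{s:\ \tau_n<s<T,\ \ H_{n,\tau_n,s}\Big(\frac1N\sum_i\psi_{\tau_n,s}(Y_n^i)\Big)\ge a_n\Big\},$$

with $\min\emptyset=T$. If $\tau_{n+1}<T$, we select $N$ ancestors according to the weights $w_{\tau_n,\tau_{n+1}}(Y_n^j)$. Generation $n+1$ starts from their positions at time $\tau_{n+1}$, and its members move independently. It is convenient to simulate every path up to time $T$, although the part after $\tau_{n+1}$ is not used.

We require the ancestor indices to be conditionally independent, and the expected number of offspring of a particle to be $N$ times its normalized weight. This covers multinomial selection and the acceptance-rejection selection of [7]. If all weights vanish, equal weights are used for selection and for the output measure.

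When $\tau_{n+1}=T$ the algorithm stops. It returns the weighted empirical measure $\bar\eta^N$ at time $T$, and the estimate $\bar Z^N$ of $Z_T$, which is the product over generations of the mean unnormalized weights.

The *reference algorithm* has paths $X_n^i$ and outputs $\eta^N,Z^N$. It is defined in the same way with the deterministic times $t_0=0$ and $t_{n+1}=t_{n+1}(a_n)$, where

$$t_{n+1}(a)=\min\{s:\ t_n<s<T,\ c_n(t_n,s)\ge a\}.$$

Let $m$ be its number of resampling steps, so that $t_m<t_{m+1}=T$. The gap is

$$\varepsilon=\inf\{|c_n(t_n,s)-a_n|:\ n\le m,\ t_n<s\le t_{n+1},\ s<T\}.$$

### 2.3 Regularity conditions

Put $\Phi_{q,p,s}=w_{q,p}\,(1,\psi_{p,s})$ and

$$U_q=\max_{q\le k\le p\le s\le T}w_{k,p}(1+|\psi_{p,s}|)\ge1,\qquad \pi(B)=\sup_{q,x}\mathbb P_{q,x}(U_q>B).$$

The following conditions involve a constant $K\ge1$.

**(H1)** For all $q$ and $x$, $\mathbb E_{q,x}U_q^2\le K$. Also, $|H_{n,p,s}(y)-H_{n,p,s}(\theta_{p,s})|\le K|y-\theta_{p,s}|$ whenever $|y-\theta_{p,s}|\le1/K$.

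**(H2)** For all $q$ and $N$, and independent copies $\xi^1,\dots,\xi^N$ of the chain started at time $q$ from arbitrary laws,

$$\mathbb E\max_{q\le p\le s\le T}\Big|\sum_i\big(\Phi_{q,p,s}(\xi^i)-\mathbb E\Phi_{q,p,s}(\xi^i)\big)\Big|^2\le KN.$$

Condition (H1) implies (H2) with the constant $K(T+1)^2$. We state (H2) separately because in our applications it holds uniformly in $T$.

To compare different particles, let $d\le1$ be a measurable pseudometric on the disjoint union of the $E_k$. A *test function* is a measurable $f:E_T\to[0,1]$ that is $1$-Lipschitz for $d$. For weighted points define

$$\varrho\big((w,x),(w',y)\big)=|w-w'|+(w\wedge w')\,d(x,y).$$

This is the supremum of $|wg(x)-w'g(y)|$ over $1$-Lipschitz functions with $|g|\le1$. Indeed, for $w\ge w'$ the supremum is attained at $g=1-d(x,\cdot)$. Hence $\varrho$ satisfies the triangle inequality. It is homogeneous in the weights, it is at most $w\vee w'$, and

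$$\varrho\big((w,y),(1,x)\big)\ge|w-1|\vee d(x,y).\tag{2.1}$$

Write $\chi(v)=v+v^2$. Our stability condition is the following.

**(H3)** For all $q$ and $x,y\in E_q$, there is a coupling $(\xi,\xi')$ of $\mathbb P_{q,x}$ and $\mathbb P_{q,y}$, measurable in $(x,y)$, such that

$$\mathbb E\,\chi\Big(\max_{k\ge q}\varrho\big((w_{q,k}(\xi),\xi_k),(w_{q,k}(\xi'),\xi_k')\big)\Big)\le K\,d(x,y).$$

The motion of the model during an integer interval $I$ is measured by

$$\omega(I)=\max_{p\in I}\sup_x\mathbb E_{p,x}\chi(\lambda_{p,I}),\qquad \lambda_{p,I}=\max_{k\in I,\,k\ge p}\varrho\big((w_{p,k},X_k),(1,X_p)\big).$$

Finally we describe the schedules produced by errors of size $\delta$ in the criterion. A *$\delta$-schedule* is a sequence $0=s_0<\dots<s_{l+1}=T$ such that, for each $n\le l$,

$$c_n(s_n,s)<a_n+\delta\ \text{ for }s_n<s<s_{n+1},\qquad c_n(s_n,s_{n+1})\ge a_n-\delta\ \text{ if }s_{n+1}<T.\tag{2.2}$$

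Suppose that every $\delta$-schedule has $l=m$. The *window* $I_n$ is then the smallest integer interval containing the $n$-th time of every $\delta$-schedule. If moreover $\max I_n\le\min I_{n+1}$ for $n\le m$, we call $\delta$ *regular* and set

$$\rho(\delta)=\max_n\omega(I_n).$$

If $\delta<\varepsilon$, induction on $n$ shows that $(t_n)$ is the only $\delta$-schedule. Such a $\delta$ is regular, with $\rho(\delta)=0$.

### 2.4 Statement of the results

#### 2.4.1 A coupling theorem without a gap

We compare the particles through

$$R_n=\frac1N\sum_i\varrho\Big(\big(w_{t_n,t_{n+1}}(X_n^i),X^i_{n,t_{n+1}}\big),\big(w_{\tau_n,\tau_{n+1}}(Y_n^i),Y^i_{n,\tau_{n+1}}\big)\Big),$$

and the estimates through

$$\mathcal D(f)=|\bar\eta^N(f)-\eta^N(f)|+|\bar Z^N-Z^N|/Z_T.$$

Throughout, $u\ge1$ is a confidence parameter and $h=\sqrt{u/N}$. All upper bounds refer to the coupling of Section 3, which does not depend on $u$, $B$ or $f$.

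**Theorem 2.1.** *Assume (H1) and (H2). Let $B\ge1$, put*

$$\delta=64K^4(m+1)(h+Bh^2),\qquad \mathsf p=e^{-u}+N\pi(B),$$

*and suppose that $\delta\le1$.*

*(i) If $\delta<\varepsilon$, the two algorithms coincide with probability at least $1-(m+1)\mathsf p$.*

*(ii) Suppose that selection is multinomial, (H3) holds and $\delta$ is regular. There is a constant $C=C(K,m)$ such that, for each test function $f$, the following holds with probability at least $1-C\mathsf p$: we have $\tau_n\in I_n$ for all $n\le m+1$, and*

$$\max_{n\le m}R_n\le C\big(\rho(\delta)+Bh^2\big),\qquad \mathcal D(f)\le C\big(h\sqrt{\rho(\delta)}+Bh^2\big).$$

If all $U_q$ are bounded by $B$, take $h=(\varepsilon\wedge1)/(128K^4(m+1)(1+B))$ in (i). This gives

$$\mathbb P(\text{the algorithms differ})\le e\,(m+1)\exp\Big(-\frac{N(\varepsilon\wedge1)^2}{C(K,B)(m+1)^2}\Big),\tag{2.3}$$

the bound being trivial when $Nh^2<1$. With $T=t_m+1$, this is (1.1).

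To see that the criteria of [7] fit our setting, recall that they satisfy $|\mathcal H(\mu)-\mathcal H(\mu')|\le\int|(\mu-\mu')(g)|\,\nu(dg)$, with $\int\mathrm{osc}(g)\,\nu(dg)<\infty$. They are therefore Lipschitz functions of the mean of the bounded statistic $g\mapsto(g(X)-g(x_0))/\mathrm{osc}(g)$ in $\mathbb L_2(\mathrm{osc}(g)\,\nu(dg))$. We need this statistic to be measurable and separably valued. This is automatic for the finitely supported $\nu$ of all the examples in [7].

#### 2.4.2 Discretized models

Let $\Delta=1/T$ and $L\ge1$. We consider two classes of models.

**(J) Jump models.** The $E_k$ are copies of one standard Borel space, $M_k(x,\{x\})\ge1-L\Delta$, and $|\log G_k|\le L\Delta$. We take $d(x,y)=1_{x\ne y}$, so every measurable $f:E_T\to[0,1]$ is a test function. The stopped path $(X_{j\wedge k})_{j\le T}$ of such a chain is again in this class.

**(D) Euler schemes with Girsanov weights.** With independent $\beta_k\sim\mathcal N(0,\Delta\,\mathrm{Id})$,

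$$\zeta_k=\zeta_{k-1}+b_k(\zeta_{k-1})\Delta+\sigma_k(\zeta_{k-1})\beta_k,\qquad \log G_k=\alpha_k(\zeta_{k-1})\cdot\beta_k+\gamma_k(\zeta_{k-1})\Delta.$$

All four coefficients are bounded by $L$ and $L$-Lipschitz. The state is $X_k=(\zeta_k,\log G_k)$, and $d=1\wedge|\zeta-\zeta'|$. Constants may depend on the dimensions. These potentials are in general unbounded, so they are excluded in [7].

For $n\le m$, consider the nondecreasing function

$$\Theta_n(a)=\Delta\,t_{n+1}(a)+1_{\{t_{n+1}(a)=T\}}.$$

The gap is replaced by the following condition on the thresholds.

**(A$_{M,\kappa}$)** For all $n\le m$ and $\delta>0$, $\ \Theta_n(a_n+\delta)-\Theta_n(a_n-\delta)\le M\delta+\kappa$.

**Theorem 2.2.** *Consider a model (J) or (D), with the ESS criterion, multinomial selection and thresholds $a_n\ge1/L$. There are $C<\infty$ and $\kappa_0>0$, depending on $L$ and $M$ but not on $T$, with the following property. Assume (A$_{M,\kappa}$) with $0\le\kappa\le\kappa_0$, let $f$ be a test function, and extend both schedules by the value $T$.*

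*(J) For all $N$ and $u\ge1$, with probability at least $1-Ce^{-u}$, at most $CN(h+\kappa)$ particles have different terminal states in the two algorithms, and*

$$\max_n\Delta|\tau_n-t_n|\le C(h+\kappa),\qquad \mathcal D(f)\le C\,h\,(h+\kappa)^{1/2}.$$

*(D) For each $r>0$ there is $C_r=C(L,M,r)$ such that, for $1\le u\le\sqrt N$, with probability at least $1-Ce^{-u}-C_rN^{-r}$,*

$$\max_n\Delta|\tau_n-t_n|\le C(h+\kappa),\qquad \mathcal D(f)\le C\,h\,(h+\kappa)^{1/4}.$$

For $\kappa=0$ the bounds on $\mathcal D(f)$ are $C(u/N)^{3/4}$ and $C(u/N)^{5/8}$. Randomized thresholds give this case, with a constant $M$ that is tight uniformly in $\Delta$.

**Proposition 2.3.** *Consider a model (J) or (D) with the ESS criterion. Let the thresholds be independent, with densities bounded by $L$ and supported in $[1/L,\infty)$. Then (A$_{M,0}$) holds with probability at least $1-C(L)/M$. In case (J), the probability that the algorithms differ, averaged over the thresholds, is at most $C(L)/(\Delta\sqrt N)$.*

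Deterministic thresholds are covered when they are crossed with positive slope. Suppose that, for each $n\le m$, the function $s\mapsto c_n(t_n,s)$ increases by at least $\Delta/L$ per step and $|c_n(t_n,T-1)-a_n|\ge1/L$. The two terms of $\Theta_n$ then vary by at most $2L\delta+\Delta$ and $L\delta$ on $[a_n-\delta,a_n+\delta]$. So (A$_{3L,\Delta}$) holds, even if $\varepsilon=0$.

#### 2.4.3 Optimality

Let $T\ge4$ and $X_k=(A,\iota,J_k)$. The label $A$ is uniform on $[0,1]$, the type $\iota\in\{0,1\}$ is an independent fair coin, and neither changes in time. The set $J_0$ is empty, and $J_k$ is obtained from $J_{k-1}$ by adding $k$ with probability $\Delta$, independently of everything else. Take $G_k=4^{\iota\Delta}$, the ESS criterion, multinomial selection, $a_0\in[1/16,1/9]$, and $a_n\ge1$ for $n\ge1$. This model is in class (J).

**Theorem 2.4.** *There are absolute constants $M,C,c_0>0$ such that this model satisfies (A$_{M,\Delta}$) and has the following properties.*

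*(i) $\mathbb P(\tau_1=t_1)\le C(\Delta\sqrt N+N^{-1/2})$.*

*(ii) Let $1\le u\le c_0N$, and suppose that $\Delta\le h/26$ or $\varepsilon=0$. Consider any coupling of the two algorithms. With probability at least $e^{-Cu}$, the terminal reference population contains at least $c_0N(h+\Delta)$ distinct states that are absent from the terminal adaptive population. Moreover, there is a measurable $f:E_T\to\{0,1\}$ such that*

$$\mathbb P\big(|\bar\eta^N(f)-\eta^N(f)|\ge c_0\,h\,(h+\Delta)^{1/2}\big)\ge e^{-Cu}.$$

Part (i) and Proposition 2.3 show that $N\asymp\Delta^{-2}$ is the boundary for exact coupling in this model with randomized thresholds. Part (ii) matches Theorem 2.2 (J) up to constants.

We do not claim that the exponent $5/8$ in case (D) is optimal. Nor are our bounds uniform in the number of resampling steps: the constant in Theorem 2.1 (ii) grows geometrically with $m$.

## 3 Description of the coupling

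We couple the algorithms one generation at a time, even when corresponding generations start at different times. Let $\mathcal F_n$ be generated by the complete paths and ancestor indices of generations $0,\dots,n$ of both algorithms, with $\mathcal F_{-1}$ trivial. Then $\tau_{n+1}$ and $R_n$ are $\mathcal F_n$-measurable.

As long as $\tau_l=t_l$ for all $l\le n$, the two algorithms share generation $n$. This is all that part (i) of Theorem 2.1 needs. Otherwise, in the setting of part (ii), we draw the pairs $(X_n^i,Y_n^i)$ independently given $\mathcal F_{n-1}$, in three steps.

1. Draw the two ancestor indices from a maximal coupling of the two normalized weight vectors.
2. Run the path that starts earlier alone, up to time $t_n\vee\tau_n$.
3. Continue the two paths up to time $T$ with the coupling of (H3).

If one algorithm has stopped, the other continues alone. Each algorithm has the correct conditional law given $\mathcal F_{n-1}$, and hence the correct marginal law.

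For $k\ge t_n\vee\tau_n$ write

$$\mathbf x_k^i=(w_{t_n,k}(X_n^i),X^i_{n,k}),\qquad \mathbf y_k^i=(w_{\tau_n,k}(Y_n^i),Y^i_{n,k}),$$

and put $\Lambda^i=\max_{k\ge t_n\vee\tau_n}\varrho(\mathbf x_k^i,\mathbf y_k^i)$.

**Lemma 3.1.** *Let $n\ge1$. Suppose that $t_n,\tau_n<T$ lie in an interval $I$, and that in both algorithms the final weights of generation $n-1$ have mean at least $1/3$. Then*

$$\mathbb E[\chi(\Lambda^i)\mid\mathcal F_{n-1}]\le4K\big(3R_{n-1}+\omega(I)\big).$$

**Proof.** If generation $n$ is shared, then $\Lambda^i=0$. Otherwise, let $(w_j,x_j)$ and $(w_j',y_j)$ be the final weighted points of generation $n-1$, with normalized weights $p_j$ and $p_j'$. We have

$$p_j\wedge p_j'\le\frac3N(w_j\wedge w_j'),\qquad \frac12\sum_j|p_j-p_j'|\le\frac3N\sum_j|w_j-w_j'|.$$

Since $d\le1$, the expected distance between the two selected starting points is at most $3R_{n-1}$.

Now fix these points. Suppose that the path $\xi$ starts from $x$ at time $p$, and the other path starts from $y$ at time $q\ge p$. Put $\lambda=\varrho((w_{p,q}(\xi),\xi_q),(1,x))$, so that $\mathbb E\chi(\lambda)\le\omega(I)$.

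By (2.1), $|w_{p,k}(\xi)-w_{q,k}(\xi)|\le\lambda U_q(\xi)$ for $k\ge q$. Hence $\Lambda^i\le\lambda U_q(\xi)+\Lambda'$, where $\Lambda'$ is the maximum in (H3) for the starting points $\xi_q$ and $y$. Again by (2.1), $d(\xi_q,y)\le d(x,y)+\lambda$. Condition on $\xi$ up to time $q$ and use $\chi(v+v')\le2\chi(v)+2\chi(v')$. This gives

$$\mathbb E\chi(\Lambda^i)\le2K\omega(I)+2K\big(d(x,y)+\omega(I)\big).$$

Averaging over the starting points proves the lemma. ∎

## 4 Concentration analysis

### 4.1 A deviation inequality

We use a standard combination of truncation with Yurinskii's martingale method [14]. The proof is in the appendix.

**Lemma 4.1.** *Let $\xi_1,\dots,\xi_N$ be independent elements of a separable Banach space, with $\sum_i\mathbb E\|\xi_i\|^2\le v$. Put $S=\sum_i(\xi_i-\mathbb E\xi_i)$. For $u\ge1$ and $b>0$,*

$$\mathbb P\big(\|S\|>\mathbb E\|S\|+6\sqrt{vu}+2bu\big)\le e^{-u}+\sum_i\mathbb P(\|\xi_i\|>b).$$

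### 4.2 Local errors

This subsection applies to either algorithm, and $\tau_n$ denotes its schedule. Let $\mu_n$ be the empirical measure of the complete paths of generation $n$. Define

$$V_n=\mu_n-\mathbb E[\mu_n\mid\mathcal F_{n-1}],\qquad z_0=1,\qquad z_{n+1}=z_n\,\mu_n(w_{\tau_n,\tau_{n+1}}).$$

Fix $p$ and a function $\Psi$ of $(X_p,\dots,X_T)$ that is either bounded or equal to $(1,\psi_{p,s})$. For $k\le p$ put $\Psi_k(x)=\mathbb E_{k,x}[w_{k,p}\Psi]$. Selection is unbiased. So, if generation $l+1$ starts at time $\tau_{l+1}=k\le p$, then

$$z_{l+1}\,\mathbb E[\mu_{l+1}(w_{k,p}\Psi)\mid\mathcal F_l]=z_l\,\mu_l\big(w_{\tau_l,k}\Psi_k(X_k)\big).$$

For each fixed $k\in[\tau_l,p]$, the Markov property shows that $\mu_l(w_{\tau_l,k}\Psi_k(X_k))$ and $\mu_l(w_{\tau_l,p}\Psi)$ have the same conditional mean given $\mathcal F_{l-1}$. By induction, whenever generation $n$ exists and $\tau_n\le p$,

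$$z_n\mu_n(w_{\tau_n,p}\Psi)-\mathbb E[w_{0,p}\Psi]=z_nV_n(w_{\tau_n,p}\Psi)+\sum_{l<n}z_l\,V_l\big(w_{\tau_l,k}\Psi_k(X_k)\big)\Big|_{k=\tau_{l+1}}.\tag{4.1}$$

We shall use (4.1) at random indices, so we need a bound that is uniform in them. Let $\|V_n\|$ be the maximum of

$$|V_n(w_{\tau_n,p}\Psi)|\quad\text{and}\quad\big|V_n\big(w_{\tau_n,k}\Psi_k(X_k)\big)\big|$$

over $\tau_n\le k\le p\le s\le T$, with $\Psi=(1,\psi_{p,s})$. Set $\|V_n\|=0$ if generation $n$ does not exist.

**Lemma 4.2.** *Under (H1) and (H2), $\ \mathbb P\big(\|V_n\|>8K^2(h+Bh^2)\mid\mathcal F_{n-1}\big)\le\mathsf p$.*

**Proof.** Work conditionally on $\mathcal F_{n-1}$, so that the $N$ paths are independent. Let $S^*=\max_{p,s}|V_n(\Phi_{\tau_n,p,s})|$, and let $\mathcal G_k$ be generated by these $N$ paths up to time $k$. For $k\le p$,

$$V_n\big(w_{\tau_n,k}\Psi_k(X_k)\big)=\mathbb E[V_n(\Phi_{\tau_n,p,s})\mid\mathcal G_k].$$

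Hence $\|V_n\|\le\max_{\tau_n\le k\le T}\mathbb E[S^*\mid\mathcal G_k]$. Doob's inequality and (H2) give $\mathbb E\|V_n\|\le2\sqrt{K/N}$.

Before centering, each particle contributes a vector of maximum norm at most $KU_{\tau_n}/N$. Apply Lemma 4.1 with $v=K^3/N$ and $b=KB/N$. ∎

### 4.3 Approximating the adaptive criteria

**Proposition 4.3.** *Let $\delta\le1$ be as in Theorem 2.1, and suppose that it is regular. Let $n\le m$. For either algorithm, on the event that $\|V_l\|\le8K^2(h+Bh^2)$ for all $l\le n$, we have $z_l\in[1/2,3/2]$ and $\tau_l\in I_l$ for all $l\le n+1$.*

**Proof.** We argue by induction on $n$. The conclusion for the indices $l\le n$ implies that generation $n$ exists. By (4.1), for all $\tau_n\le p\le s\le T$,

$$\big|z_n\mu_n(\Phi_{\tau_n,p,s})-(1,\theta_{p,s})\big|\le\sum_{l\le n}z_l\|V_l\|\le\frac{\delta}{4K^2}.$$

The first coordinate at $p=\tau_{n+1}$ gives $|z_{n+1}-1|\le1/4$. Taking $p=\tau_n$ and using $|\theta_{p,s}|\le K$, we obtain

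$$|\mu_n(\psi_{\tau_n,s})-\theta_{\tau_n,s}|\le2(1+K)\frac{\delta}{4K^2}\le\frac\delta K.$$

By (H1), the empirical criterion is within $\delta$ of $c_n(\tau_n,s)$ for every $s$.

The adaptive times $\tau_0,\dots,\tau_{n+1}$ therefore satisfy (2.2). If $\tau_{n+1}<T$, continue this sequence with the limiting criteria and the exact thresholds. The result is a $\delta$-schedule, so $\tau_{n+1}\in I_{n+1}$. For the reference algorithm this last assertion holds by definition. ∎

**Proof of Theorem 2.1 (i).** If $\delta<\varepsilon$, then $I_n=\{t_n\}$. Apply Lemma 4.2 and Proposition 4.3 to the adaptive algorithm. With probability at least $1-(m+1)\mathsf p$ the schedules agree, and then all generations are shared. ∎

## 5 Analysis of the coupled algorithms

We now prove Theorem 2.1 (ii). Bars denote quantities of the adaptive algorithm, and constants depend only on $K$ and $m$. Write $\rho=\rho(\delta)$, $r=\rho+Bh^2$ and $R_{-1}=0$.

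Let $\mathcal A_n\in\mathcal F_n$ be the event of Proposition 4.3 for both algorithms, and let $\mathcal A_{-1}$ be the whole space. Then $\mathbb P(\mathcal A_m^c)\le2(m+1)\mathsf p$.

### 5.1 Comparison of the particles

Fix $n\le m$, and condition on $\mathcal F_{n-1}$ on the event $\mathcal A_{n-1}$. Write $I=I_{n+1}=[k_0,k_1]$. Since the windows are ordered, $k_0\ge t_n\vee\tau_n$. For $n\ge1$ the mean weights $z_n/z_{n-1}$ and $\bar z_n/\bar z_{n-1}$ lie in $[1/3,3]$, so Lemma 3.1 applies with the interval $I_n$. For $n=0$ we have $\Lambda^i=0$.

By homogeneity of $\varrho$,

$$O^i:=\max_{k\in I}\varrho(\mathbf y_k^i,\mathbf y_{k_0}^i)=w_{\tau_n,k_0}(Y_n^i)\,\lambda_{k_0,I}(Y_n^i).$$

The Markov property and (H1) give $\mathbb E\chi(O^i)\le K\rho$. The variables $D^i=\Lambda^i+2O^i$ are conditionally independent, and

$$\mathbb E\chi(D^i)\le C(R_{n-1}+\rho),\qquad D^i\le3\big(U_{t_n}(X_n^i)\vee U_{\tau_n}(Y_n^i)\big).\tag{5.1}$$

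By Lemma 4.1, with conditional probability at least $1-2\mathsf p$,

$$\frac1N\sum_iD^i\le C\big(R_{n-1}+\rho+h\sqrt{R_{n-1}+\rho}+Bh^2\big)\le C(R_{n-1}+r).$$

On $\mathcal A_n$ both $t_{n+1}$ and $\tau_{n+1}$ lie in $I$, so the triangle inequality gives $R_n\le N^{-1}\sum_iD^i$. By induction, outside an event of probability $C\mathsf p$, the event $\mathcal A_m$ holds and

$$\max_{n\le m}R_n\le Cr.\tag{5.2}$$

On $\mathcal A_m$ we also have $|\bar z_{n+1}-z_{n+1}|\le3|\bar z_n-z_n|+\frac32R_n$. Together with (5.2), this gives

$$\max_{n\le m+1}|\bar z_n-z_n|\le C(r\wedge1).\tag{5.3}$$

### 5.2 Comparison of the estimates

On its own, (5.2) bounds $\mathcal D(f)$ only by $Cr$. We do better by comparing the centered local errors.

Put $f_k(x)=\mathbb E_{k,x}[w_{k,T}f(X_T)]$. By (H1) and (H3), $f_k$ is bounded by $K$ and $K$-Lipschitz on $E_k$. Thus

$$|wf_k(x)-w'f_k(y)|\le K\varrho\big((w,x),(w',y)\big),\qquad x,y\in E_k.\tag{5.4}$$

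Let $\Gamma(f)=z_{m+1}\eta^N(f)$, so that $\Gamma(1)=Z^N/Z_T$, and define $\bar\Gamma$ in the same way. Set

$$A_n(k)=V_n\big(w_{t_n,k}f_k(X_k)\big),\qquad \bar A_n(k)=\bar V_n\big(w_{\tau_n,k}f_k(X_k)\big).$$

On $\mathcal A_m$, identity (4.1) with $p=T$ gives

$$\bar\Gamma(f)-\Gamma(f)=\sum_{n\le m}\bar z_n\big[\bar A_n(\tau_{n+1})-A_n(t_{n+1})\big]+\sum_{n\le m}(\bar z_n-z_n)A_n(t_{n+1}).\tag{5.5}$$

Fix $n$, and condition on $\mathcal F_{n-1}$ on the event $\mathcal A_{n-1}\cap\{R_{n-1}\le Cr\}$. Each of the next three bounds follows from Lemma 4.1 and fails with conditional probability at most $2\mathsf p$.

*The size of one local error.* The terms averaged in $A_n(t_{n+1})$ are bounded by $KU_{t_n}(X_n^i)$. Hence

$$|A_n(t_{n+1})|\le C(h+Bh^2).\tag{5.6}$$

*The change of particles.* The difference $\bar A_n(t_{n+1})-A_n(t_{n+1})$ is a centered average of independent terms. By (5.4), they are bounded by $K\Lambda^i$ before centering. Using (5.1), we get

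$$|\bar A_n(t_{n+1})-A_n(t_{n+1})|\le C(h\sqrt r+Bh^2).\tag{5.7}$$

*The change of time.* For $k\in I$ we have $\bar A_n(k)-\bar A_n(k_0)=N^{-1}\sum_i\mathcal M_k^i$, where

$$\mathcal M_k^i=w_{\tau_n,k}(Y_n^i)f_k(Y^i_{n,k})-w_{\tau_n,k_0}(Y_n^i)f_{k_0}(Y^i_{n,k_0}).$$

These are independent centered martingales, bounded by $2KU_{\tau_n}(Y_n^i)$. To bound their variance, take two independent continuations from the same point at time $k_0$, and let $\lambda,\lambda'$ be their values of $\lambda_{k_0,I}$. By (5.4), their values of $w_{k_0,k_1}f_{k_1}(X_{k_1})$ differ by at most $K(\lambda+\lambda')$. So the conditional variance of this quantity is at most $2K^2\rho$, and $\mathbb E(\mathcal M_{k_1}^i)^2\le2K^3\rho$. Doob's inequality gives

$$\mathbb E\max_{k\in I}|\mathcal M_k^i|^2\le C\rho,\qquad \mathbb E\max_{k\in I}\Big|\frac1N\sum_i\mathcal M_k^i\Big|\le C\sqrt{\rho/N}.$$

Lemma 4.1 in $\ell^\infty(I)$ now yields

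$$\max_{k\in I}|\bar A_n(k)-\bar A_n(k_0)|\le C(h\sqrt\rho+Bh^2).\tag{5.8}$$

Insert (5.3) and (5.6)–(5.8) in (5.5). We have

$$(r\wedge1)(h+Bh^2)\le h\sqrt r+Bh^2,\qquad h\sqrt r\le h\sqrt\rho+Bh^2.$$

Hence $|\bar\Gamma(f)-\Gamma(f)|\le C(h\sqrt\rho+Bh^2)$ outside an event of probability $C\mathsf p$. Apply this to $f$ and to the constant function $1$. Since $\Gamma(1),\bar\Gamma(1)\ge1/2$ on $\mathcal A_m$, the bound on $\mathcal D(f)$ follows. This completes the proof of Theorem 2.1. ∎

## 6 Applications to discretized models

We now consider a model (J) or (D) with the ESS criterion and $a_n\ge1/L$. The limiting criterion is $c(p,s)=\mathbb E[w_{0,p}w_{p,s}^2]-1$ for $p\le s$. We extend it by $c(p,s)=0$ for $s<p$, and write $|I|=\max I-\min I$. The next lemma is proved in the appendix.

**Lemma 6.1.** *Conditions (H1)–(H3) hold with $K=K(L)$, and*

$$|c(p,s)-c(p',s')|\le C_L\,\Delta\,(|p-p'|+|s-s'|).\tag{6.1}$$

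*In case (J), $U_q\le C$ and $\omega(I)\le C\Delta|I|$. In case (D), $\pi(B)\le C_jB^{-j}$ for every $j$, and $\omega(I)\le C\sqrt{\Delta|I|}$. None of these constants depends on $T$.*

By (6.1) we have $\Delta(t_{n+1}-t_n)\ge1/(LC_L)$ for $n<m$. In particular, $m\le LC_L$.

### 6.1 A key approximation lemma

**Lemma 6.2.** *Assume (A$_{M,\kappa}$). If $\delta>0$ and $\delta+\kappa$ is small enough in terms of $L$ and $M$, then $\delta$ is regular and $\Delta|I_n|\le C(\delta+\kappa)$ for all $n$.*

**Proof.** Let $(s_n)$ be a $\delta$-schedule. Suppose that, for some $n\le m$, we have $s_n<T$ and $\Delta|s_n-t_n|\le C_n(\delta+\kappa)$. This is true for $n=0$ with $C_0=0$.

Put $\delta'=\delta+C_LC_n(\delta+\kappa)$. We may assume that $\delta'<1/L$ and $M\delta'+\kappa<1$. By (6.1), $|c(s_n,s)-c(t_n,s)|\le\delta'-\delta$ for all $s$. We claim that

$$t_{n+1}(a_n-\delta')\le s_{n+1}\le t_{n+1}(a_n+\delta').\tag{6.2}$$

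If $s_{n+1}<T$, then $c(t_n,s_{n+1})\ge a_n-\delta'>0$. This forces $s_{n+1}>t_n$ and gives the first inequality. If $s^*=t_{n+1}(a_n+\delta')<T$, then $c(s_n,s^*)\ge a_n+\delta>0$. This forces $s^*>s_n$, and (2.2) gives the second inequality. The remaining cases are trivial.

The time $t_{n+1}$ also lies in the interval (6.2). On that interval the function $s\mapsto\Delta s+1_{\{s=T\}}$ varies by at most $M\delta'+\kappa<1$. Therefore $\Delta|s_{n+1}-t_{n+1}|\le M\delta'+\kappa$, and $s_{n+1}=T$ if and only if $t_{n+1}=T$.

The induction has at most $LC_L+1$ steps. It shows that every $\delta$-schedule has $m$ resampling times, and it bounds the windows. For small $\delta+\kappa$ the windows $I_0,\dots,I_m$ are ordered, because the times $\Delta t_0,\dots,\Delta t_m$ are separated by at least $1/(LC_L)$. Finally, $I_{m+1}=\{T\}$. ∎

**Proof of Theorem 2.2.** In case (J), take for $B$ a constant bound on $U_q$, so that $\pi(B)=0$. In case (D), take $B=h^{-3/4}$. Since $u\le\sqrt N$, we then have $B\ge N^{3/16}$, so $N\pi(B)\le C_rN^{-r}$. We also have $Bh^2=h^{5/4}$.

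In both cases $\delta\le Ch$ when $h\le1$. Choose $h_0$ and $\kappa_0$ so that $\delta\le1$ and Lemma 6.2 applies whenever $h\le h_0$ and $\kappa\le\kappa_0$. By Lemma 6.1, $\rho(\delta)\le C(h+\kappa)$ in case (J) and $\rho(\delta)\le C\sqrt{h+\kappa}$ in case (D). Theorem 2.1 (ii) gives the stated bounds on the times and on $\mathcal D(f)$. In case (J) all weights are at least $e^{-2L}$, so at most $e^{2L}NR_m$ terminal particles differ.

Suppose finally that $h>h_0$. In case (J) the assertions hold for large $C$, since $\mathcal D(f)\le1+e^{2L}$. In case (D) we have $N<h_0^{-4}$, and it suffices to enlarge $C_r$. ∎

### 6.2 Randomized thresholds

**Proof of Proposition 2.3.** Given $a_0,\dots,a_{n-1}$ with $t_n<T$, the function $\Theta_n$ is fixed, nondecreasing and takes values in $[0,2]$. Let $\nu$ be its Stieltjes measure. The Hardy–Littlewood maximal inequality states that

$$\mathrm{Leb}\Big\{a:\ \sup_{\delta>0}\frac{\nu([a-\delta,a+\delta])}{2\delta}>y\Big\}\le\frac{3\nu(\mathbb R)}y.$$

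So the $n$-th condition in (A$_{M,0}$) fails with conditional probability at most $12L/M$. Summing over $n\le LC_L$ proves the first assertion.

The same conditioning gives $\mathbb P(\varepsilon\le\delta)\le2L(LC_L+1)T\delta$. In case (J) the constants in (2.3) depend only on $L$. Averaging (2.3) over the thresholds therefore gives the bound $CT/\sqrt N$. ∎

## 7 Lower bounds

We prove Theorem 2.4. All constants in this section are absolute.

### 7.1 The first resampling time

Suppose that a proportion $p$ of the particles has weight $y\in[1,4]$ and the others have weight $1$. The criterion is then

$$\frac{p(1-p)(y-1)^2}{(1+p(y-1))^2}\le\frac{(y-1)^2}{4y}\le\frac9{16}.$$

So neither algorithm resamples twice.

Let $\hat p$ be the proportion of type $1$ in generation $0$ of the adaptive algorithm, and put $g(p)=\sqrt{p(1-p)/a_0}-p$. The empirical criterion at time $s$ is at least $a_0$ exactly when

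$$(4^{s\Delta}-1)\,g(\hat p)\ge1.\tag{7.1}$$

The limiting criterion corresponds to $\hat p=1/2$. Define $s_*$ by $(4^{s_*}-1)g(1/2)=1$. Then $4^{s_*}\in[5/3,2]$ and $t_1=\lceil Ts_*\rceil$. Also, $\varepsilon=0$ if and only if $Ts_*$ is an integer.

On a fixed neighbourhood of $[1/16,1/9]$, the map $a_0\mapsto s_*$ is Lipschitz and bounded by $3/4$. There we have $\Theta_0=\Delta\lceil Ts_*\rceil$. The function $\Theta_1$ is constant on $(9/16,\infty)$. Since both functions take values in $[0,2]$, condition (A$_{M,\Delta}$) follows.

If $\tau_1=t_1$, then (7.1) holds at $t_1$ and fails at $t_1-1$. Since $s_*-\Delta\ge1/10$, this confines $g(\hat p)$ to an interval of length $C\Delta$. We have $g'\le-1/2$ on a fixed neighbourhood of $1/2$, and $\hat p$ lies outside that neighbourhood with probability at most $2e^{-cN}$. Each value of $\hat p$ has probability at most $N^{-1/2}$. Hence

$$\mathbb P(\tau_1=t_1)\le(C\Delta N+1)N^{-1/2}+2e^{-cN},$$

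which proves (i).

### 7.2 Particles that cannot be matched

Take $c_0$ so small that $h\le1/24$, and let $\mathcal E_1=\{\hat p\ge1/2+h\}$. The interval $[1/2+h,1/2+2h]$ contains at least $\sqrt N/2$ possible values of $\hat p$. By Stirling's formula, each has probability at least $cN^{-1/2}e^{-CNh^2}$. Hence $\mathbb P(\mathcal E_1)\ge e^{-C'u}$.

On $\mathcal E_1$ we have $g(\hat p)\le g(1/2)-h$. Then (7.1) implies

$$4^{s\Delta}-4^{s_*}\ge h(4^{s_*}-1)^2\ge4h/9,$$

and so $s\Delta\ge s_*+h/13$. Thus $\tau_1\ge t':=\lceil T(s_*+h/13)\rceil$ on $\mathcal E_1$.

If $\Delta\le h/26$, then $\Delta(t'-t_1)\ge h/26$. If $Ts_*$ is an integer, then $\Delta(t'-t_1)\ge\Delta\vee(h/13)$. In both cases

$$\Delta(t'-t_1)\ge(h+\Delta)/27.\tag{7.2}$$

Within each algorithm the initial labels are almost surely distinct. So, on $\mathcal E_1$, two terminal adaptive particles with the same label have the same set $J_T\cap[1,t']$.

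Now consider the reference algorithm. At time $t_1$ each selection probability is at least $1/(4N)$. Given generation $0$, the expected number of parents with two or more offspring is therefore at least $cN$. Changing one ancestor index changes this number by at most one. By the bounded differences inequality, it is at least $cN/2$ except with probability $e^{-c'N}$.

For each such parent, take its first two offspring. By (7.2), their sets $J_T\cap(t_1,t']$ differ with probability at least $c(h+\Delta)$, independently over the parents. Let $\mathcal E_2$ be the event that this happens for at least $k=\lceil c_1N(h+\Delta)\rceil$ parents. For small $c_1$, Chernoff's bound gives $\mathbb P(\mathcal E_2^c)\le2e^{-cNh}$.

We have $Nh=u/h\ge u/\sqrt{c_0}$. For small $c_0$, every coupling therefore satisfies

$$\mathbb P(\mathcal E_1\cap\mathcal E_2)\ge\mathbb P(\mathcal E_1)-\mathbb P(\mathcal E_2^c)\ge\tfrac12e^{-C'u}.$$

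On this event, at least one member of each of the $k$ pairs is absent from the adaptive population. These states have distinct labels. This proves the first assertion of (ii).

### 7.3 A test function that detects them

On $\mathcal E_1\cap\mathcal E_2$, the signed measure $\eta^N-\bar\eta^N$ has $k$ atoms of mass at least $1/(4N)$. Take a refining sequence of finite measurable partitions of $E_T$ that separates points. For a fine enough deterministic partition, with probability at least $\frac14e^{-C'u}$, the event $\mathcal E_1\cap\mathcal E_2$ occurs and distinct terminal states of the two populations lie in distinct cells. Fix such an outcome.

Let $F$ assign independent fair signs to the cells, independently of the algorithms. For small $c_0$ we have $l:=\lceil u\rceil\le k$. Split the $k$ atoms into $l$ blocks, each of size at least $k/(2l)$.

A Rademacher sum $S$ satisfies $\mathbb ES^4\le3(\mathbb ES^2)^2$. By the Paley–Zygmund inequality and symmetry, it is at least half its standard deviation with probability at least $3/32$. Apply this to each block. The remaining atoms contribute a nonnegative amount with probability at least $1/2$. So, with probability at least $\frac12(3/32)^l$ over the signs,

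$$(\eta^N-\bar\eta^N)(F)\ge\frac l{8N}\sqrt{\frac k{2l}}\ge c\,h\,(h+\Delta)^{1/2}.$$

By Fubini's theorem, some deterministic choice of signs satisfies this inequality with probability at least $e^{-Cu}$ over the algorithms. Taking $f=(1+F)/2$, and decreasing $c_0$ if necessary, completes the proof. ∎

## 8 Consequences for the fluctuations

The coupling of [7] serves to transfer limit theorems from the reference algorithm to the adaptive one. We can now make this transfer while the time step varies arbitrarily with $N$.

**Corollary 8.1.** *Consider models as in Theorem 2.2, with fixed $L$, $M$ and dimensions, arbitrary $T=T_N$, and $\kappa_N\to0$. For any test functions $f_N$, we have $\sqrt N\,\mathcal D(f_N)\to0$ in probability. In case (J), if $v_N\to\infty$ and $v_N/N\to0$, then for every $y>0$,*

$$\frac1{v_N}\log\mathbb P\Big(\sqrt{N/v_N}\,\mathcal D(f_N)>y\Big)\to-\infty.$$

**Proof.** For the first assertion, fix $u$ in Theorem 2.2, let $N\to\infty$, and then let $u\to\infty$. For the second, take $u=jv_N$ with $j$ fixed. With probability at least $1-Ce^{-jv_N}$, the normalized difference is at most $C\sqrt{j(h+\kappa_N)}$, which tends to zero. Then let $j\to\infty$. ∎

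Thus the two fluctuation fields have the same finite-dimensional weak limits. For jump models the two estimates also obey the same moderate deviation principles.

Exact agreement can be recovered after one smoothing step, even when the schedules differ. The comparison of populations through the Hellinger distance follows [11].

**Corollary 8.2.** *In the setting of Theorem 2.2 (J), let $P$ be a Markov kernel from $E_T$ with a jointly measurable density $p(x,y)\in[1/L,L]$ relative to a probability measure $\nu$. Resample both terminal populations multinomially and move them with $P$. The two resulting populations can be coupled so that they are identical with probability at least $1-C(N^{-1/2}+\kappa)^{1/2}$.*

**Proof.** Integrating the tail bound of Theorem 2.2 gives $\mathbb E\mathcal D(f)^2\le CN^{-1}(N^{-1/2}+\kappa)$ for every test function.

Given the coupled run, the new populations are i.i.d. samples with densities $q(y)=\eta^N(p(\cdot,y))$ and $\bar q(y)=\bar\eta^N(p(\cdot,y))$. The squared total variation distance between their conditional laws is at most

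$$N\int(\sqrt q-\sqrt{\bar q})^2\,d\nu\le NL\int(q-\bar q)^2\,d\nu.$$

Take expectations, apply the preceding bound to $f=p(\cdot,y)/L$, and use a maximal coupling of the two conditional laws. ∎

## Appendix

### Proof of Lemma 4.1

We may assume that $\sum_i\mathbb P(\|\xi_i\|>b)\le1$. Let $\xi_i'=\xi_i1_{\{\|\xi_i\|\le b\}}$ and $S'=\sum_i(\xi_i'-\mathbb E\xi_i')$. The Cauchy–Schwarz inequality gives $\sum_i\mathbb E\|\xi_i-\xi_i'\|\le\sqrt v$. Hence $\mathbb E\|S'\|\le\mathbb E\|S\|+2\sqrt v$. When no term is truncated, we also have $\|S\|\le\|S'\|+\sqrt v$.

The $i$-th increment of the Doob martingale of $\|S'\|$ is bounded in absolute value by $\|\xi_i'\|+\mathbb E\|\xi_i'\|\le2b$. The conditional variances therefore sum to at most $4v$.

Freedman's inequality [9] states that a centered martingale with increments bounded by $b'$, and total conditional variance at most $v'$, exceeds $t$ with probability at most $\exp(-t^2/(2v'+2b't/3))$. So, with probability at least $1-e^{-u}$,

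$$\|S'\|\le\mathbb E\|S'\|+\sqrt{8vu}+\tfrac43bu.$$

Since $3+\sqrt8\le6$, the lemma follows. ∎

### Proof of Lemma 6.1

All estimates below are uniform in the starting time $q$ and the starting point. Put $\ell_k=\log w_{q,k}$.

*Moments.* In both classes, $\mathbb E[G_k^j\mid X_{k-1}]=e^{O(\Delta)}$ for each fixed $j$. In case (D) the exponent is $\Delta(j\gamma_k+j^2|\alpha_k|^2/2)$. In particular, $|\log(Z_k/Z_{k-1})|\le C\Delta$.

In case (J), $|\ell_k-\ell_{k-1}|\le2L\Delta$, so $U_q\le C$. In case (D), $\ell$ is the sum of a drift with steps $O(\Delta)$ and a martingale with conditionally Gaussian steps of variance at most $L^2\Delta$. The exponential maximal inequality shows that $\max_k|\ell_k|$ has uniformly Gaussian tails. Hence every moment of $U_q$ is bounded, which gives the estimate on $\pi$.

Since $\theta_{p,s}=(1,1+c(p,s))$ is bounded, the ESS function $H$ is uniformly Lipschitz near these points. This proves (H1).

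*The modulus $\omega$.* In case (J), $\lambda_{p,I}$ is at most $C\Delta|I|$ plus the indicator of a jump during $I$. A jump has probability at most $L\Delta|I|$, so $\omega(I)\le C\Delta|I|$. In case (D), Burkholder's inequality gives, for every $j\ge2$,

$$\Big\|\max_{p\le k\le p'}\big(|\ell_k-\ell_p|+|\zeta_k-\zeta_p|\big)\Big\|_j\le C_j\sqrt{\Delta(p'-p)}.\tag{A.1}$$

With Hölder's inequality this yields $\|\lambda_{p,I}\|_2\le C\sqrt{\Delta|I|}$, and hence the bound on $\omega$. The estimate (A.1) for $\ell$ also holds in case (J).

*Condition (H2).* We have $\Phi_{q,p,s}=(e^{\ell_p},e^{\ell_s},e^{2\ell_s-\ell_p})$, and we use this formula for all $(p,s)\in[q,T]^2$. Let $S_{p,s}$ be the centered sum in (H2). By (A.1) and the Hölder and Marcinkiewicz–Zygmund inequalities,

$$\|S_{p,s}-S_{p',s'}\|_6\le C\sqrt N\,\big(\Delta|p-p'|+\Delta|s-s'|\big)^{1/2}.$$

Also $S_{q,q}=0$. Chain along dyadic subgrids of the square. At level $j$ there are $O(4^j)$ increments, each of $\mathbb L_6$ norm at most $C\sqrt N\,2^{-j/2}$. Therefore

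$$\Big\|\max_{p,s}|S_{p,s}|\Big\|_6\le C\sqrt N\sum_{j\ge0}4^{j/6}2^{-j/2}\le C\sqrt N.$$

*Condition (H3).* In case (J), use identical paths if $x=y$ and independent paths otherwise. The maximum in (H3) is then at most $e^{2L}1_{x\ne y}$.

In case (D), drive both paths with the same $\beta_k$. Burkholder's inequality and the discrete Gronwall lemma give

$$\Big\|\max_k\big(|\zeta_k-\zeta_k'|+|\ell_k-\ell_k'|\big)\Big\|_4\le C|\zeta_q-\zeta_q'|.\tag{A.2}$$

The maximum in (H3) is at most $U_q+U_q'$ times the smaller of $1$ and the maximum in (A.2). Its $\mathbb L_2$ norm is therefore at most $Cd(x,y)$, which proves (H3).

*The estimate (6.1).* It suffices to change one index by one. For $p\le s<T$,

$$c(p,s+1)-c(p,s)=\mathbb E\big[w_{0,p}w_{p,s}^2(w_{s,s+1}^2-1)\big]=O(\Delta),$$

by conditioning at time $s$. For $p<s$, put $g=w_{p,p+1}$ and $\varphi(x)=\mathbb E_{p+1,x}w_{p+1,s}^2\le K$. Then

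$$c(p,s)-c(p+1,s)=\mathbb E\big[w_{0,p}(g^2-g)\varphi(X_{p+1})\big].$$

In case (J), $|g^2-g|\le C\Delta$, and we are done. In case (D), $\varphi$ depends only on $\zeta$, and it is Lipschitz by (A.2). Conditionally on the past, both $g^2-g$ and $\varphi(\zeta_{p+1})-\varphi(\zeta_p)$ have $\mathbb L_2$ norm $O(\sqrt\Delta)$. We may thus replace $\varphi(\zeta_{p+1})$ by $\varphi(\zeta_p)$ at a cost $O(\Delta)$. The remaining term is $O(\Delta)$, because $\mathbb E[g^2-g\mid X_p]=O(\Delta)$. ∎
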